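# Exact Safe Regions for Airborne Collision Avoidance Games with Any Number of Simultaneous Intruders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Game models of ACAS X certify advisories against one maneuvering intruder. These certificates do not simply combine. With two intruders, every fixed ownship trajectory may be exposed to a collision, even though the ownship can escape by reacting to what the intruders do.

This article solves the vertical game for any number $n$ of cooperating intruders that share an acceleration limit $c$ and pass the ownship at a common time $T$, at which separation is measured. For an arbitrary set of permitted advisory sequences, we give a necessary and sufficient condition for the ownship to win, with strategies for both sides. If the ownship is limited only by an acceleration bound $a_{\max}>c$, the condition is an explicit quantifier-free formula. In that case, separation greater than $h_p$ can be guaranteed against every placement of the intruders exactly when
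$$\tfrac12a_{\max}T^2>h_p\sum_{l=1}^n\Big(\frac{a_{\max}}{a_{\max}-c}\Big)^{1+\lfloor\log_2l\rfloor}.$$
For $c>0$, allowing only a fixed number $k\ge1$ of advisory changes raises the required warning from polynomial to $\exp(\Theta(n^{1/k}))$. If such intruders may also vary their closure rates, a number of them independent of the initial range defeats every vertical logic.

## 1 Introduction

Onboard collision avoidance is the last protection available to aircraft once ordinary separation has failed. TCAS and its successor ACAS X provide it by advising the pilot of the *ownship* to climb or descend. They aim to prevent a Near Mid-Air Collision (NMAC), in which an *intruder* is at once within $r_p=500$ ft horizontally and $h_p=100$ ft vertically.

Jeannin et al. [2] verified advisories against an intruder in straight flight. Cleaveland, Mitsch, and Platzer [1] made the intruder an independent player and verified regions from which the ownship has a winning strategy. Their regions are sufficient conditions for encounters with one intruder. This article gives necessary and sufficient conditions for any number of equally maneuverable intruders that pass the ownship at the same time.

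### 1.1 Multi-Threat Encounters in ACAS X

The advisory tables of ACAS X are optimized for pairs of aircraft [3]. Since the state space grows exponentially with the number of intruders, multiple threats are handled by combining pairwise results [4].

The natural way to verify such an encounter is to find a trajectory outside the reachable sets of all intruders. This can fail completely. Suppose the ownship can accelerate twice as strongly as each intruder. Then one intruder can cover the upper half of its reachable altitudes and another the lower half, however early they are detected.

Given enough warning, the ownship nevertheless wins this encounter. An intruder's reachable set shrinks as time passes, so each intruder must eventually give up some of the altitudes it threatens. The ownship can wait for these commitments and exploit them. The problem is to determine exactly when this succeeds.

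### 1.2 Exact Safe Regions and Ladders

We call a set of ownship flight plans a *ladder* if any two of them end too far apart for one intruder to threaten both at the moment they diverge. The main result, Theorem 1, is that

> the ownship wins if and only if some ladder contains more plans than there are intruders initially threatening its plans.

The converse direction requires a strategy for the whole team of intruders. We obtain it by observing that ladders are the chains of a partial order, and that a single intruder can intercept every plan of an antichain. This holds for any set of permitted plans, so it accommodates a finite advisory table, a known pilot delay, and limits on the ownship's climb rate.

Section 2 defines the game, and Section 3 proves Theorem 1. Section 4 evaluates its condition in closed form. This gives the exact region in which an advisory is *safeable* in the sense of [1, 2], meaning that later advisories can still ensure safety. Section 5 limits the number of advisories, Section 6 adds lateral maneuvers, and Section 7 lets the intruders control their closure rates. The proofs are conventional and have not been machine checked.

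## 2 Overview of the Modeling Approach

### 2.1 Dynamics

The ownship has altitude $y$ and vertical acceleration $a_o$. Intruder $i\in\{1,\dots,n\}$ has altitude $y_i$ and a measurable vertical acceleration $a_i$ with $|a_i|\le c$. All intruders pass the ownship at time $T>0$, and an NMAC occurs if
$$|y_i(T)-y(T)|\le h_p\quad\text{for some }i,$$
where $h_p>0$. For each intruder this is the geometry of [1] with constant closure rate and $r_p=0$. Section 8 treats positive $r_p$ with a margin.

We use the standard zero-effort coordinates
$$x(t)=y(t)+(T-t)y'(t),\qquad p_i(t)=y_i(t)+(T-t)y_i'(t).$$
These are the altitudes that would be reached at time $T$ without further acceleration. They satisfy $x'=(T-t)a_o$ and $p_i'=(T-t)a_i$. The *remaining authority* of an intruder is
$$C(t)=\tfrac12c(T-t)^2.$$
Its possible motions are exactly the functions with the given initial value that satisfy
$$|p_i(t)-p_i(t')|\le|C(t)-C(t')|\qquad(0\le t,t'\le T).\tag{1}$$
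Indeed, such a function is Lipschitz, and $a_i=p_i'/(T-t)$ is an admissible acceleration producing it.

### 2.2 Advisories

A *plan* is a map $u$ from $[0,T)$ to an arbitrary set of advisories that is constant on each of finitely many intervals $[t_j,t_{j+1})$. Its restriction to $[0,t)$ determines the ownship's flight up to time $t$. An ownship model consists of a nonempty set $U$ of permitted plans, together with the final altitude $X(u)$ of each. We assume that $X$ is bounded.

The *branching time* $\theta(u,u')$ is the first time at which two plans differ, with $\theta(u,u)=T$. It satisfies
$$\theta(u,u'')\ge\min\{\theta(u,u'),\theta(u',u'')\}.\tag{2}$$

For a finite set $F$ of at least two plans, let $\theta(F)$ be its earliest branching time. The *groups* of $F$ are the classes of plans with the same advisory at time $\theta(F)$. There are at least two groups, and plans in different groups branch exactly at $\theta(F)$.

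### 2.3 Model Overview

An *ownship strategy* has finitely many sampling times $0=t_0<\dots<t_m=T$. It assigns a plan in $U$ to each tuple of intruder motions, so that the plan on $[0,t_{j+1})$ depends only on the motions on $[0,t_j]$. The *ownship wins* if some such strategy avoids an NMAC for all motions.

An *intruder strategy* assigns motions to each plan, so that the motions assigned to $u$ and $u'$ agree on $[0,\theta(u,u')]$. The *intruders win* if some such strategy causes an NMAC for every plan in $U$.

The two outcomes exclude each other. Given a strategy for each side, start with any plan and apply the strategies alternately. After $j$ rounds the plan no longer changes on $[0,t_j)$, so after $m$ rounds we obtain a play consistent with both. In particular, when the intruders win, every ownship strategy has a concrete encounter that ends in an NMAC.

## 3 Exact Safety for an Arbitrary Set of Advisories

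### 3.1 Model

This section places no further restriction on $U$. It uses only that $C$ is nonincreasing with $C(T)=0$.

Intruder $i$ *threatens* plan $u$ at time $t$ if
$$|X(u)-p_i(t)|\le C(t)+h_p.$$
By (1), a threat at time $t$ was also a threat at every earlier time. A threat at time $T$ to the plan being flown is an NMAC.

**Definition 1 (Ladder).** Write $u\prec u'$ if
$$X(u')-X(u)>2C(\theta(u,u'))+2h_p.$$
A *ladder* is a nonempty finite subset of $U$ that is totally ordered by $\prec$.

The relation $\prec$ is a strict partial order. For transitivity, add the inequalities for $u\prec u'$ and $u'\prec u''$, and note that (2) gives
$$C(\theta(u,u''))\le C(\theta(u,u'))+C(\theta(u',u'')).$$

### 3.2 Implicit Formulation of the Safe Region

Write $p_i$ for $p_i(0)$, and number the intruders so that $p_1\le\dots\le p_n$. Put $p_0=-\infty$ and $p_{n+1}=+\infty$.

**Definition 2 (Implicit multi-threat safe region).** For $0\le i<j\le n+1$, let
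$$G_{ij}=\big(p_i+C(0)+h_p,\ \ p_j-C(0)-h_p\big).$$
The condition $R_{\rm impl}$ holds if, for some $i<j$, there is a ladder of $j-i$ plans whose final altitudes all lie in $G_{ij}$.

**Theorem 1 (Simultaneous intruders: exactness of the implicit safe region).** *In the game of Section 2, the ownship wins if $R_{\rm impl}$ holds, and the intruders win otherwise.*

We first develop one strategy for each side.

**Lemma 1 (Flying a ladder).** *If fewer than $|L|$ intruders threaten some plan of a ladder $L$ at time $0$, then the ownship wins.*

*Proof.* The ownship maintains a nonempty set $F\subseteq L$ of plans consistent with its flight so far. The invariant is that fewer than $|F|$ intruders threaten a member of $F$. It holds initially for $F=L$, and it persists while $F$ is unchanged because no new threats arise.

While $|F|\ge2$, the ownship flies the common part of these plans until time $\theta(F)$. Plans in different groups end more than $2C(\theta(F))+2h_p$ apart, so no intruder then threatens two groups. Hence some group is threatened by fewer intruders than it has members. The ownship replaces $F$ by that group.

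Eventually one plan remains, and no intruder threatens it. The strategy observes only intruder altitudes and climb rates, at the finitely many branching times of $L$. ∎

**Lemma 2 (Intercepting an antichain).** *Let $S\subseteq U$ be nonempty and contain no pair $u\prec u'$. An intruder that threatens every plan of $S$ at time $0$ has a strategy causing an NMAC for every plan of $S$.*

*Proof.* Let $p$ be its initial coordinate. We use McShane's extension formula [12] on the tree of partial plans. Against $u\in U$, the intruder flies
$$p^u(t)=C(t)+\max\Big\{p-C(0),\ \sup_{u'\in S}\big[X(u')-h_p-2C(\min\{t,\theta(u,u')\})\big]\Big\}.$$

The function $C(t)-2C(\min\{t,\theta\})$ equals $-C(t)$ up to time $\theta$ and $C(t)-2C(\theta)$ afterwards, so it satisfies (1). So does $C$ itself. Adding constants and taking a bounded supremum preserve (1), so $p^u$ is an admissible motion.

The initial threats give $X(u')-h_p-C(0)\le p$ for all $u'\in S$, so $p^u(0)=p$. The value $\min\{t,\theta(u,u')\}$ depends on $u$ only through its restriction to $[0,t)$. Thus $u\mapsto p^u$ is a strategy.

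Now let $u\in S$. The term $u'=u$ gives $p^u(T)\ge X(u)-h_p$. For the upper bound, the initial threat gives $p-C(0)\le X(u)+h_p$, while $u\not\prec u'$ gives
$$X(u')-h_p-2C(\theta(u,u'))\le X(u)+h_p.$$
Therefore $|p^u(T)-X(u)|\le h_p$. ∎

*Proof of Theorem 1.* Only the $j-i-1$ intruders numbered strictly between $i$ and $j$ can threaten a plan ending in $G_{ij}$. If $R_{\rm impl}$ holds, Lemma 1 therefore applies.

Suppose that $R_{\rm impl}$ fails. For a plan $u$, define
$$\begin{aligned}\operatorname{lo}(u)&=\max\{i:\ p_i+C(0)+h_p<X(u)\},\\ \operatorname{hi}(u)&=\min\{j:\ X(u)<p_j-C(0)-h_p\}.\end{aligned}$$
Intruder $k$ initially threatens $u$ exactly when $\operatorname{lo}(u)<k<\operatorname{hi}(u)$.

Any ladder $u_1\prec\dots\prec u_m=u$ has all its final altitudes in $G_{ij}$ for $i=\operatorname{lo}(u_1)$ and $j=\operatorname{hi}(u)$. Here $i<j$ because $p_i<p_j$. Nonempty subsets of ladders are ladders, so the failure of $R_{\rm impl}$ forces $m<j-i$. Consequently
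$$f(u)=\max\{\operatorname{lo}(u_1)+m:\ m\ge1,\ u_1\prec\dots\prec u_m=u\}$$
is well defined and satisfies $f(u)<\operatorname{hi}(u)$. The one-plan ladder gives $f(u)>\operatorname{lo}(u)$. Thus $f(u)\in\{1,\dots,n\}$, and intruder $f(u)$ initially threatens $u$.

If $u\prec u'$, appending $u'$ to a maximizing ladder for $u$ shows that $f(u')>f(u)$. Each nonempty set $f^{-1}(k)$ therefore meets the hypotheses of Lemma 2 for intruder $k$. These sets cover $U$, so the intruders win. ∎

**Corollary 1 (Blocking number).** *The least number of intruders that win from some initial placement equals the largest size $N$ of a ladder.*

*Proof.* The number $N$ is finite because $X$ is bounded and $h_p>0$. Lemma 1 defeats any placement of fewer than $N$ intruders.

Conversely, classify each plan by the size of the longest ladder whose top element it is, as in Mirsky's theorem [11]. This partitions $U$ into $N$ antichains. The final altitudes of each antichain lie in a closed interval of length $2C(0)+2h_p$. Place an intruder in level flight at the midpoint of each interval and apply Lemma 2. ∎

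We call $N$ the *blocking number* of the ownship model.

## 4 Exact Safeability for an Acceleration-Limited Ownship

### 4.1 Model

Now let $|a_o|\le a_{\max}$, and write
$$\sigma(t)=\tfrac12a_{\max}(T-t)^2.$$
The flight on $[0,\epsilon)$ is prescribed by the current advisory, where $0\le\epsilon<T$. Afterwards, every piecewise constant acceleration within the limit is permitted. The case $\epsilon=0$ is the unrestricted game.

At time $t\ge\epsilon$, the reachable final altitudes form the interval $[x(t)-\sigma(t),x(t)+\sigma(t)]$. Every ownship obeying the acceleration limit, whatever its advisories, satisfies
$$|X(u)-X(u')|\le2\sigma(\theta(u,u')).\tag{3}$$

Define $\kappa$ by $C(t)=\kappa(\sigma(t))$. Extend it to a continuous nondecreasing function on $[0,\infty)$ for which $s-\kappa(s)$ is unbounded above. For $z>0$, put
$$\Phi(z)=\inf\{s\ge0:\ s-\kappa(s)>z\}.$$
This function is nondecreasing, and continuity gives
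$$\Phi(z)=\kappa(\Phi(z))+z.\tag{4}$$
When $c<a_{\max}$, we take $\kappa(s)=cs/a_{\max}$ throughout, so that
$$\Phi(z)=\beta z,\qquad\beta=\frac{a_{\max}}{a_{\max}-c}.$$
We keep the general notation for the extension in Section 8.

### 4.2 Explicit Formulation of the Safe Region

**Definition 3 (Explicit multi-threat safeable region).** Let $W_0=0$ and
$$W_m=\min_{\substack{i+j=m-1\\ i,j\ge0}}\Phi(h_p+W_i+W_j).$$
The condition $R_{\rm expl}$ holds if, for some $0\le i<j\le n+1$,
$$\min\{x(\epsilon)+\sigma(\epsilon),\ p_j-C(0)-h_p\}-\max\{x(\epsilon)-\sigma(\epsilon),\ p_i+C(0)+h_p\}>2W_{j-i-1}.$$

Thus a corridor that $m$ intruders can enter must be wider than $2W_m$.

**Theorem 2 (Acceleration-limited ownship: exactness of the explicit safeable region).** *In the model of Section 4.1, the ownship wins if $R_{\rm expl}$ holds, and the intruders win otherwise. If $0\le c<a_{\max}$, then*
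$$W_m=h_p\sum_{l=1}^m\beta^{\,1+\lfloor\log_2l\rfloor},\tag{5}$$
*and a winning ownship needs at most $1+\lceil\log_2(n+1)\rceil$ constant-acceleration advisories from time $\epsilon$ on.*

The proof determines how narrow a ladder can be. For finite binary trees in which every inner node has two children, define
$$W(\text{leaf})=0,\qquad W(\mathcal T)=\Phi\big(h_p+W(\mathcal T')+W(\mathcal T'')\big),$$
where $\mathcal T'$ and $\mathcal T''$ are the subtrees at the root. Since $\Phi$ is nondecreasing, $W_m$ is the minimum of $W(\mathcal T)$ over trees with $m+1$ leaves.

A *splitting tree* of a ladder $L$ is built as follows. A single plan is a leaf. Otherwise, label the root with $\theta(L)$, divide $L$ into one group $L'$ and the remainder $L''$, and recurse. Labels are nondecreasing away from the root, and two plans branch at the label of their last common ancestor. Write $\operatorname{span}L=\max_LX-\min_LX$.

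**Lemma 3 (Width of a ladder).** *Assume (3). A ladder $L$ with at least two plans and splitting tree $\mathcal T$ satisfies $\operatorname{span}L>2W(\mathcal T)$.*

*Proof.* Let $\theta_\nu$ be the label of inner node $\nu$, and put
$$w(L)=\sum_\nu\big(C(\theta_\nu)+h_p\big).$$
List the plans as $u_0\prec\dots\prec u_m$. There are $m$ consecutive pairs and $m$ inner nodes.

Suppose exactly $k$ nodes have labels at most $t$. These nodes are closed under taking ancestors, so deleting them leaves $k+1$ subtrees. Plans in different subtrees branch by time $t$. The list visits every subtree, so at least $k$ consecutive pairs branch by time $t$.

It follows that the $k$-th smallest branching time of a consecutive pair is at most the $k$-th smallest label, for every $k$. Since $C$ is nonincreasing,
$$\operatorname{span}L>2\sum_{l=1}^m\big(C(\theta(u_{l-1},u_l))+h_p\big)\ge2w(L).\tag{6}$$

It remains to show $w(L)\ge W(\mathcal T)$, which we do by induction. Both sides vanish for a leaf. Otherwise, put $s=\sigma(\theta(L))$ and $z=h_p+W(\mathcal T')+W(\mathcal T'')$. By (3), (6), and the induction hypothesis,
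$$s>w(L)=\kappa(s)+h_p+w(L')+w(L'')\ge\kappa(s)+z.$$
Hence $s\ge\Phi(z)$. By (4),
$$w(L)\ge\kappa(\Phi(z))+z=\Phi(z)=W(\mathcal T).\qquad∎$$

For the matching construction, call $s=0$ *adequate* for a leaf. Call $s$ *adequate* for a larger tree if
$$s-\kappa(s)>h_p+W(\mathcal T')+W(\mathcal T'').$$
In both cases the adequate values have infimum $W(\mathcal T)$.

**Lemma 4 (Building a ladder).** *Suppose $t\ge\epsilon$ and $\sigma(t)$ is adequate for $\mathcal T$. Then any flight up to time $t$ extends to a ladder with one plan per leaf. After time $t$, each plan has one phase per edge on the path to its leaf, with acceleration $-a_{\max}$ for a left edge and $+a_{\max}$ for a right edge.*

*Proof.* For a leaf, $t=T$ and there is nothing to construct. Otherwise, put $s=\sigma(t)$ and $x=x(t)$. Choose adequate values $s'$ and $s''$ for the two subtrees with
$$s-\kappa(s)>h_p+s'+s''.$$
In particular, $s',s''<s$.

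Accelerating at $-a_{\max}$ keeps the lower end of the reachable interval fixed. Do so until $\sigma=s'$, and continue with $\mathcal T'$ by induction. This gives a ladder ending in $[x-s,\,x-s+2s']$. Symmetrically, accelerating at $+a_{\max}$ gives a ladder for $\mathcal T''$ ending in $[x+s-2s'',\,x+s]$.

A plan from the first ladder and a plan from the second branch at time $t$. Their final altitudes differ by at least
$$2(s-s'-s'')>2C(t)+2h_p.$$
The union is therefore a ladder. ∎

*Proof of Theorem 2.* Let $I=[x(\epsilon)-\sigma(\epsilon),\,x(\epsilon)+\sigma(\epsilon)]$. We claim that, for any open interval $G$,
$$\text{some ladder of }m+1\text{ plans ends in }G\iff\operatorname{length}(G\cap I)>2W_m.\tag{7}$$

For $m\ge1$, the forward implication is Lemma 3. For $m=0$, it holds because an open interval that meets the nondegenerate interval $I$ meets it in positive length.

For the reverse implication, choose a tree attaining $W_m$ and an adequate $s$ with $2s<\operatorname{length}(G\cap I)$. Choose an interval $[b-s,b+s]\subseteq G\cap I$. Then $s<\sigma(\epsilon)$ and $|b-x(\epsilon)|\le\sigma(\epsilon)-s$. From time $\epsilon$, hold the admissible acceleration
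$$a_o=a_{\max}\frac{b-x(\epsilon)}{\sigma(\epsilon)-s}$$
until $\sigma=s$. The reachable interval is then $[b-s,b+s]$, and Lemma 4 supplies the ladder.

Applying (7) to each $G_{ij}$ shows that $R_{\rm impl}$ and $R_{\rm expl}$ are equivalent. Theorem 1 gives the first assertion.

If $\Phi(z)=\beta z$, then
$$W(\mathcal T)=h_p\sum_\nu\beta^{\operatorname{depth}(\nu)},\tag{8}$$
where the sum runs over inner nodes and the root has depth $1$. There are at most $2^{d-1}$ nodes at depth $d$, and $\beta\ge1$. Filling the levels in order therefore minimizes (8), which proves (5). That tree has $\lceil\log_2(m+1)\rceil$ levels of inner nodes, and $m\le n$. Each plan uses one steering advisory and at most one more per level. ∎

**Corollary 2 (Exact warning time).** *Let $0\le c<a_{\max}$ and $\epsilon=0$. The ownship wins against every placement of $n$ simultaneous intruders if and only if*
$$T>T_n:=\sqrt{2W_n/a_{\max}}.$$
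*For fixed $a_{\max}$, $c$, and $h_p$, one has $T_n=\Theta\big(n^{(1+\log_2\beta)/2}\big)$.*

*Proof.* By (7) with $G=\mathbb R$, the blocking number exceeds $n$ exactly when $\sigma(0)>W_n$. Now apply Corollary 1. For the growth rate, (5) gives
$$h_p(n/2)^{1+\log_2\beta}\le W_n\le h_p\beta\,n^{1+\log_2\beta},$$
where the lower bound keeps only the terms with $l\ge n/2$. ∎

For $n=1$, $\epsilon=0$, and $c<a_{\max}$, the region reduces to
$$|x(0)-p_1|+\tfrac12(a_{\max}-c)T^2>h_p.$$
This is the vertical safe region of [1] with $r_p=0$ and $a_{\rm lo}=a_{\max}-c$, taking the better sense and a sufficiently large target rate.

## 5 Safety for a Bounded Number of Advisory Changes

### 5.1 Model

Pilots cannot be asked to reverse repeatedly, and the safeable regions of [1, 2] are built around one follow-up advisory. We therefore restrict every plan to at most $k$ changes of advisory. The advisories themselves remain arbitrary. A single advisory may even specify a complete acceleration profile.

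### 5.2 The Blocking Number

**Theorem 3 (Bounded advisory changes).** *Let $0<c<a_{\max}$, and put*
$$q=\lceil a_{\max}/c\rceil,\qquad D=\max\{0,\log_\beta(\sigma(0)/h_p)\}.$$

1. *If $|a_o|\le a_{\max}$ and every plan changes advisory at most $k$ times, then $N\le q(1+qD)^k$.*
2. *If $U$ contains all plans with accelerations $\pm a_{\max}$ and at most $k$ reversals, then $N\ge2\binom{d-1}{k}$ for every integer $d\ge1$ with $h_p(2\beta)^d\le\sigma(0)$.*

*Hence, for fixed $k\ge1$, $a_{\max}$, $c$, and $h_p$, the best logic with $k$ changes requires warning time $\exp(\Theta(n^{1/k}))$ against $n$ simultaneous intruders.*

*Proof.* For part 1, divide a ladder into its groups, and divide each group again until single plans remain.

Suppose a division at time $\theta$ has $g$ groups. One representative from each gives $g$ altitudes that are more than $2C(\theta)$ apart and lie in an interval of length $2\sigma(\theta)$. Thus $(g-1)c<a_{\max}$, so $g\le q$.

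A plan involved in $d\ge1$ divisions has ancestors with $d$ distinct labels in a splitting tree. Lemma 3, (3), and (8) give $h_p\beta^d<\sigma(0)$. Each plan is therefore involved in at most $D$ divisions.

At a division after time $0$, at most one group keeps the preceding advisory. A plan is consequently determined by two pieces of data:

- its group at time $0$, if a division occurs then;
- a list of at most $k$ pairs, each giving a division along its path at which it changes advisory and the group it joins.

This leaves at most $q\sum_{j=0}^k(qD)^j\le q(1+qD)^k$ possibilities.

For part 2, the complete binary tree with $2^d$ leaves has
$$W(\mathcal T)=h_p\beta\,\frac{(2\beta)^d-1}{2\beta-1}<h_p(2\beta)^d\le\sigma(0).$$
Since $\kappa$ is linear, $\sigma(0)$ is adequate for this tree. Lemma 4, applied to the unrestricted ownship, gives a ladder with one plan for each up/down word of length $d$. Exactly $2\binom{d-1}{k}$ of these words have $k$ reversals, and their plans form a ladder in $U$ whenever this number is positive.

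The best blocking number is thus $\Theta((\log T)^k)$ as $T\to\infty$. Corollary 1 converts this into the stated warning time. ∎

The case $k=0$ quantifies the failure described in Section 1.1. Committing to one trajectory loses to $\lceil a_{\max}/c\rceil$ suitably placed intruders, whatever the warning time.

## 6 Safety for a Laterally-Maneuvering Ownship

### 6.1 Model

Suppose that all aircraft can also move sideways, while the passing time $T$ stays fixed. An NMAC now requires both vertical separation at most $h_p$ and lateral separation at most $r_p>0$ at time $T$. This rectangle is the cross-section of the protected puck.

The two axes have independent limits. The ownship chooses from $U\times U^{\rm lat}$, and the intruders have a separate common bound on lateral acceleration. Let $N$ and $N^{\rm lat}$ be the blocking numbers of the two one-dimensional games.

### 6.2 The Blocking Number

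**Theorem 4 (Independent lateral maneuvers).** *In this model, the least number of intruders that win from some placement is exactly $N\cdot N^{\rm lat}$.*

*Proof.* Assign one intruder to each pair of antichains from the two partitions in Corollary 1. It follows Lemma 2 on each axis. Every pair of plans is then intercepted on both axes by the same intruder.

Against fewer intruders, the ownship uses the product of two largest ladders. Say that an intruder threatens a pair of plans if it threatens both components. If two pairs first differ at time $\theta$, then on one axis their components are distinct ladder plans with branching time $\theta$. No intruder threatens both pairs at that time. This is the only property of ladders used in the proof of Lemma 1, so the same strategy wins. ∎

## 7 Loss of Safety for Horizontally-Maneuvering Intruders

### 7.1 Model

Cleaveland et al. [1] give the intruder control of its climb rate and of its closure rate in separate models. We now give both controls to each intruder, and return to an ownship that maneuvers only vertically.

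Each intruder starts at range $r_vT$, where $r_v>0$, with the same climb rate as the ownship. At any time it may choose a closure rate in $[(1-\eta)r_v,(1+\eta)r_v]$, where $0<\eta\le1$. The encounter may continue past $T$.

### 7.2 A Winning Strategy for the Intruders

**Theorem 5 (Variable closure rates: no warning time suffices).** *Let $0<c\le a_{\max}$. In this model, for every $T>0$, there is a placement of*
$$2\big\lceil128\,a_{\max}^2/(\eta c)^2\big\rceil$$
*intruders that forces zero horizontal and vertical separation against every ownship motion with $|a_o|\le a_{\max}$.*

*Proof.* Choose a uniformly moving frame in which $y(0)=y'(0)=0$. Put
$$\tau=\frac{\eta cT}{16a_{\max}},\qquad t_1=T-\tau,\qquad\delta=\frac{\eta cT\tau}{4}.$$
Cover $[-a_{\max}T^2,a_{\max}T^2]$ by $\lceil128a_{\max}^2/(\eta c)^2\rceil$ intervals of length $\delta$, and place two intruders at each midpoint. Until time $t_1$, both close at rate $r_v$, one accelerating at $+c$ and the other at $-c$.

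For some sign $\varsigma\in\{-1,1\}$, the relative climb rate $v=\varsigma ct_1-y'(t_1)$ satisfies $|v|\ge ct_1\ge cT/2$. An intruder of that sign would have relative altitude $-v\tau$ at time $t_1$ if it had started at altitude
$$z=y(t_1)-\tfrac12\varsigma ct_1^2-v\tau.$$
We have $|z|\le(a_{\max}+c)(t_1^2/2+t_1\tau)\le a_{\max}T^2$. Some intruder of that sign therefore started within $\delta/2\le\eta|v|\tau/4$ of $z$. Its relative altitude $h=y_i-y$ satisfies
$$h(t_1)=-v\tau(1+e),\qquad|e|\le\eta/4.$$

This intruder now stops accelerating vertically. Since $2a_{\max}\tau\le\eta|v|/4$, throughout $[t_1,t_1+2\tau]$ we have
$$h'(t)=v(1+e_1(t)),\qquad|e_1(t)|\le\eta/4.$$
It follows the classical constant-bearing rule, keeping its range equal to $r(t)=r_v\tau\,h(t)/h(t_1)$. This requires the closure rate
$$-r'(t)=r_v\frac{1+e_1(t)}{1+e}.$$
That rate lies in the permitted interval, depends only on the flight so far, and is at least $3r_v/5$. Hence $r$ reaches zero by time $t_1+5\tau/3$, and $h$ vanishes at the same instant. ∎

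## 8 Discussion

The table lists the warning times $T_n$ of Corollary 2 in seconds, for $a_{\max}=16$ ft/s² and $h_p=100$ ft. Pilot delay and limits on the ownship's climb rate can only increase them.

| Intruder limit $c$ | $n=1$ | $n=2$ | $n=3$ | $n=4$ | $n=7$ |
|---|---|---|---|---|---|
| 0 ft/s² | 3.5 | 5.0 | 6.1 | 7.1 | 9.4 |
| 8 ft/s² | 5.0 | 8.7 | 11.2 | 15.0 | 22.9 |
| 12 ft/s² | 7.1 | 15.8 | 21.2 | 35.4 | 60.4 |

Although the state dimension grows with $n$, evaluating $R_{\rm expl}$ takes only $O(n^2)$ arithmetic operations and comparisons. Four observations connect it to richer models.

- **Positive puck radius.** Suppose all horizontal overlaps occur within $[T-\Delta,T+\Delta]$, and relative climb rates there have magnitude at most $V$. Vertical separation in this window differs from its value at $T$ by at most $V\Delta$. The region computed with $h_p+V\Delta$ is therefore sufficient. If every intruder overlaps horizontally at time $T$, the region computed with $h_p$ is necessary.
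- **Uncertain pilot response.** Suppose the current advisory permits several flights on $[0,\epsilon)$. It is safeable for all of them exactly when $R_{\rm expl}$ holds for every resulting $x(\epsilon)$. This value is known when the ownship makes its first free decision.
- **Weaker intruders.** The regions remain sufficient if some intruders have smaller acceleration limits or additional constraints. They need not remain necessary.
- **Other linear dynamics.** The first assertion of Theorem 2 uses only the following facts: $\sigma$ is continuous and strictly decreasing, $C$ is continuous and nonincreasing, both vanish at $T$, and the ownship moves $x$ at a chosen signed fraction of the rate at which $\sigma$ decreases. It therefore also covers aircraft with first-order response lag and fully observed state, even when the advantage changes sides during the encounter.

## 9 Related Work

Jeannin et al. [2] introduce safe and safeable regions for ACAS X, and Cleaveland et al. [1] extend them to hybrid games. Their models include a positive puck radius and their proofs are machine checked, but they concern one intruder. Kouskoulas et al. [5] verify maneuver sequences for a pair of aircraft through reachable envelopes. Chryssanthacopoulos and Kochenderfer [4] develop approximate decompositions for multiple threats and evaluate them by simulation.

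Pashkov and Terekhov [6] find the explicit value of a fixed-time game with two pursuers, whose payoff is the distance to the nearer one. Pashkov and Sinitsyn [7] treat a related game with three pursuers. Ganebny, Kumkov, Le Ménec, and Patsko [8, 9] study two pursuers with linear dynamics on a line, where the case of weaker pursuers is handled numerically and with quasioptimal strategies. Their model allows unequal pursuers and passing times. For identical pursuers and a common passing time, Theorem 2 gives every positive level set of the value for every $n$. We know of no earlier exact solution of this game for arbitrarily many weaker pursuers.

The closest result for many pursuers is due to Gillott [10, Theorem 2.1]. He shows that $\Theta(T^{d/2})$ freely placed cops are necessary and sufficient to catch a robber of twice their speed in $\mathbb Z^d$ at time $T$, and remarks that his arguments give other bounds at other speeds. His robber repeatedly enters the least populated orthant, which is the balanced form of the counting in Lemma 1. He also multiplies one-dimensional cop strategies, as we do in Theorem 4. Our blocking number has order $(\sigma(0)/h_p)^{1/(1+\log_2\beta)}$, which agrees with his exponent at $\beta=2$. The ladder characterization supplies the exact number for every ratio, and it decides every initial state.

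Zhao and Ji [13] show that small coalitions decide convex reach-avoid games with pursuers no slower than the evader, and that this fails for sufficiently slow pursuers. Our solution rests on an order structure in place of convexity. The antichain partition adapts Mirsky's argument [11], and the formula in Lemma 2 is McShane's [12].

## 10 Conclusion and Future Work

For equally maneuverable intruders with a common passing time, ladders decide the vertical collision avoidance game for every set of permitted plans. For an acceleration-limited ownship they yield the maximal safeable region and the exact warning time. A more maneuverable ownship needs only polynomial warning and logarithmically many advisories. Against maneuvering intruders, a fixed number of advisory changes makes the required warning superpolynomial, and variable closure rates let a bounded team defeat vertical avoidance from any range.

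Exact regions for distinct passing times, unequal intruders, and conflicts of positive duration remain open. A mechanized proof of Theorem 2 would allow $R_{\rm expl}$ to serve as a verified check on multi-threat advisories.
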